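\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\newcommand{\cB}{\mathcal{B}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\KK}{\mathbb{K}}
\newcommand{\Fq}{\mathbb{F}_q}
\newcommand{\bG}{\mathbf{G}}
\newcommand{\bY}{\mathbf{Y}}
\newcommand{\wt}{\widetilde}
\newcommand{\wh}{\widehat}

\begin{document}
\title{The Capacity of Symmetric PIR\\ with Forged Queries}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study symmetric private information retrieval with a Byzantine adversary who overwrites queries as well as answers, and who can therefore make honest servers disclose undesired messages. There are $K\ge2$ messages, $N$ replicated servers with common randomness, and one round of communication. The user is honest, and any $T$ of the queries he sends must hide the desired index. The adversary reads $E$ links and overwrites $B$ links in both directions. For $E+B<N$, with vanishing error and vanishing leakage, we show that the capacity is the positive part of $1-\frac{B+\max\{T,\,\min\{E,T\}+B\}}{N}$. In particular, forged queries cost nothing when $E+B\le T$. The expression becomes $1-\frac{T+2B}{N}$ if the leakage must be zero, and $1-\frac{T+3B}{N}$ if the error must be zero too. We also find the common randomness needed at capacity, exactly when the leakage is zero or $E+B\ge T$, and in the limit of many messages otherwise.
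\end{abstract}

\section{Introduction}
In symmetric private information retrieval (SPIR), each of $N$ servers stores the same $K$ messages. A user sends one query to each server and recovers one message from the answers. No $T$ queries may reveal which message he wants (user-privacy), and the answers may reveal nothing about the other messages (database-privacy). The capacity is the largest possible ratio of message size to download. Wang, Sun and Skoglund~\cite{wss} consider an adversary who sits on the links, reads $E$ of them and jams $B$ of them. This adversary reads both queries and answers, but overwrites only answers. We ask: what is the capacity if it can overwrite the queries as well?

A wrong query only produces a wrong answer, so decoding might seem to be the only concern. However, this wrong answer is computed from the dataset by an honest server. In the example of~\cite{wss}, with $N=3$ and $T=E=B=1$, the queries are $[u+1\;\,v]$, $[u+2\;\,v]$ and $[u\;\,v]$. Each server multiplies its query by a vector $[w_1;w_2]$ of message symbols and adds a common mask. Let the adversary read the first query and change it to $[u+1\;\,v+1]$. The answers then have the form
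$$X+w_1+w_2,\qquad X+2w_1,\qquad X,$$
and the user learns the undesired symbol $w_2$. We will see that for these parameters no scheme avoids the problem.

We first recall what is known when the queries arrive intact. Without an adversary, the capacity is~\cite{sj,ws1}
$$C_{\rm TSPIR}=1-\frac{T}{N}.$$
The reason is that any $T$ answers could belong to the retrieval of another message, so they carry nothing about the desired one. If $B$ answers may be corrupted and the error must be zero, the capacity is~\cite{ws2}
$$1-\frac{T+2B}{N};$$
see~\cite{taj} for schemes with coded storage. If the error only has to vanish, and either $E+B<N$ or the servers have low rate secret channels to the user, then errors cost no more than erasures and the capacity is~\cite{wss}
$$1-\frac{T+B}{N}.$$

Our main result gives the capacity with forged queries for all $N,T,E,B$ and $K\ge2$, under zero or vanishing error and zero or vanishing leakage. For $E+B<N$, with vanishing error and leakage, it is the positive part of
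$$
\begin{cases}
1-\frac{T+B}{N}, & E\le T-B,\\[2pt]
1-\frac{E+2B}{N}, & T-B\le E\le T,\\[2pt]
1-\frac{T+2B}{N}, & E\ge T.
\end{cases}
$$
Thus $E$, which enters the result of~\cite{wss} only through a threshold, now appears in the formula itself. To interpret it, note that the adversary can extend $\min\{E,T\}$ genuine queries by $B$ forged ones that ask for a different message. Hence any $\min\{E,T\}+B$ answers must be useless. If the leakage must be exactly zero, the adversary may guess the queries it has not read, and the third line applies for every $E$.

The first two lines need a new kind of scheme. In the attack above, the adversary needed to read only the query that it changed. We stop this attack by running many instances of a polynomial scheme in which \emph{the evaluation point of a server is a record of the queries it received for the earlier instances}. After the first altered instance, the server answers at points where the adversary does not know the query polynomial. Dummy symbols appended to the dataset then turn these answers into noise.

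The closest earlier result is that of Nomeir, Aytekin and Ulukus~\cite{nau}, where $B$ servers may send the user anything they know. The storage must then be secret shared. As $K\to\infty$, their capacity is $1-4B/N$, or $1-(3B+1)/N$ if these servers do not pool their queries. A server that answers a forged query is a special case of such a server, so their technique also reaches our zero-error, zero-leakage rate, with randomness that grows with $K$. Their converse rests on secret shared storage, which our model does not require, and they do not obtain the higher rates above. SPIR against a dishonest user, who chooses all queries and may learn any one item, goes back to Gertner et al.~\cite{gikm}, where the measure is total communication.

We use several known tools. The precoding adapts the rank-metric coset codes of Silva and Kschischang~\cite{sk}. Links are checked by polynomial hashes as in~\cite{wss,jaggi}, arranged in pairs as in~\cite{rb,zhang}. Making one deviation affect all later symbols is in the spirit of tree codes~\cite{schulman}.

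{\it Notation: $[m:n]=\{m,\dots,n\}$ and $x^+=\max\{x,0\}$. Row and column vectors are written $[X\;Y]$ and $[X;Y]$. For $\cI\subseteq[1:N]$, $A_\cI=(A_n)_{n\in\cI}$ and $\cI^c=[1:N]\setminus\cI$. Entropies are in base $q$.}

\section{Problem Setup}
Fix integers $K\ge2$, $T\ge1$, $0\le E\le N$ and $0\le J\le B\le N$. The parameter $J$ is the number of jammed links on which the query can be forged. The case $J=B$ is the one discussed above, and $J=0$ is the setting of~\cite{wss}.

The messages $W=(W_1,\dots,W_K)$ are independent and uniform on $\Fq^L$, and $W_{\bar k}$ denotes all of them except $W_k$. The servers share a random variable $S$, and $\rho=H(S)/L$. The user has private randomness $\cQ$ and the adversary has private randomness $\gamma$. The variables $W,S,\cQ,\gamma$ are independent.

To retrieve $W_k$, the user sends Server $n$ a query $Q_n^{[k]}$. It is a function of $(k,\cQ)$, with values in a finite alphabet of at least two symbols. \emph{User-privacy} requires that
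\begin{equation}\label{eq:up}
\text{the law of } Q^{[k]}_\cT \text{ is the same for all } k, \text{ if } |\cT|\le T.
\end{equation}
This condition concerns the queries as sent. Corollary~\ref{cor} treats the queries as received.

On receiving any $x$ in its query alphabet, Server $n$ returns $A_n(x)$, a function of $(x,W,S)$ with values in a finite alphabet. The value may be a refusal symbol. We write $A_n^{[k]}=A_n(Q_n^{[k]})$. In the \emph{secret channel model}, the server also sends a function $V_n$ of $(x,W,S)$, of length $o(L)$, which the adversary can neither read nor change. Let $V=V_{[1:N]}$, which is empty if there are no secret channels.

A \emph{strategy} of the adversary fixes sets $\cE$ and $\cJ\subseteq\cB$ of at most $E$, $J$ and $B$ links, respectively. The sets $\cE$ and $\cB$ may overlap in any way. The adversary knows the scheme, has unlimited computing power, and acts in two steps.
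\begin{enumerate}
\item It reads $Q_\cE^{[k]}$. On each link of $\cJ$ it either forwards the query or replaces it. Server $n$ receives $\wt Q_n$.
\item It reads the answers on $\cE$. On each link of $\cB$ it either forwards the answer or replaces it. The user receives $\wt A_{[1:N]}$.
\end{enumerate}
All decisions and replacements are functions of $\gamma$ and of what has been read so far.

The user estimates $W_k$ from $(\wt A_{[1:N]},V,\cQ)$. The \emph{error} $P_e$ is the largest probability of a wrong estimate, over all $k$ and all strategies. The \emph{leakage} is
\begin{equation}\label{eq:dp}
\delta=\sup_{k,\ \text{strategies}} I(W_{\bar k};\wt A_{[1:N]},V,\cQ),
\end{equation}
so that $\delta=0$ is the database-privacy constraint of~\cite{wss}. As in~\cite{wss}, the rate is $R=L/\sum_n H(A_n^{[k]})$.

We impose either zero error ($P_e=0$) or vanishing error ($P_e\to0$), and either zero leakage ($\delta=0$) or vanishing leakage ($\delta\to0$). A sequence of schemes with $L\to\infty$ is \emph{admissible} if it satisfies (\ref{eq:up}) and the two chosen criteria. The capacity $C$ is the supremum of $\liminf R$ over admissible sequences, with no limit on $\rho$. It is $0$ if there are none.

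\section{Main Result}
The error criterion determines the number $M$ of answers that must suffice for decoding. Let $M=N-B$ if vanishing error is allowed and either $E+B<N$ or there are secret channels. Let $M=N-2B$ in all other cases.

The leakage criterion determines the number $\tau$ of answers that must be useless. Let
$$
E_0=\begin{cases}\min\{E,T\} & \text{for vanishing leakage},\\ T & \text{for zero leakage},\end{cases}
$$
and let $\tau=\max\{T,\,E_0+J\}$.

\begin{theorem}\label{thm:cap}
For all parameters and criteria of Section~II, the capacity of SPIR with forged queries is
$$C=\frac{(M-\tau)^+}{N}.$$
\end{theorem}

\begin{theorem}\label{thm:rho}
Let $M>\tau$. The capacity is achieved with $\rho\to\frac{\tau+J}{M-\tau}$. Every admissible sequence with $R\to C$ has
$$
\liminf\rho\ \ge\ \frac{\tau+J(1-\theta^{K-1})}{M-\tau},\qquad \theta=\frac{\tau-E_0-J}{M-E_0-J}.
$$
The two bounds coincide if $E_0+J\ge T$ or $J=0$. In the other cases they coincide in the limit $K\to\infty$.
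\end{theorem}

For $J=0$ we recover the capacities of~\cite{wss,ws2}. The leakage guarantee of our scheme holds even if the user and the adversary pool what they have seen. The converse for vanishing leakage holds even if only $\delta=o(L)$ is required.

An adversary who writes queries can also pass what it has read to the colluding servers. One may therefore want user-privacy for the received queries.

\begin{corollary}\label{cor}
Let $J\ge1$, and require (\ref{eq:up}) to hold for $\wt Q_\cT$ under every strategy. Then the capacity is
$$\frac{(M-E-\max\{T,J\})^+}{N}$$
for vanishing leakage, and $(M-E-T-J)^+/N$ for zero leakage.
\end{corollary}
\begin{IEEEproof}
By Theorem~\ref{thm:cap}, it suffices to show that the requirement is equivalent to (\ref{eq:up}) with $T+E$ in place of $T$. The latter is sufficient, since $\wt Q_\cT$ is a function of $(\gamma,Q^{[k]}_{\cT\cup\cE})$. For necessity, fix $\cT$, $\cE$, a value $x_{\cT\cup\cE}$ and a link $n\in\cT$. Let the adversary forward query $n$ if $Q^{[k]}_\cE=x_\cE$, and otherwise replace it by a symbol other than $x_n$. Then $\wt Q_\cT=x_\cT$ if and only if $Q^{[k]}_{\cT\cup\cE}=x_{\cT\cup\cE}$. So the probability of this event does not depend on $k$.
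\end{IEEEproof}

Section~\ref{sec:ach} gives the scheme for both theorems, and Section~\ref{sec:con} proves both converses.

\section{Achievability}\label{sec:ach}
\subsection{Example: $N=4$, $T=2$, $E=B=J=1$}
With vanishing error, the capacity here is $0$ for zero leakage and $1/4$ for vanishing leakage. Let $K=2$ and let $W_1$ be desired. We run $l$ instances within the single round. In instance $t$ the servers hold $\bY_t=[y_{1,t};y_{2,t};z_t]$, where $y_{j,t}$ is a coded symbol of $W_j$ and $z_t$ is a uniform dummy symbol. The user draws uniform vectors $U_t,U_t'$, forms
$$f_t(x)=U_t+U_t'x+[1\;0\;0]x^2,$$
and sends $Q_{n,t}=f_t(\lambda_{n,t})$. Server $n$ returns $Q_{n,t}\bY_t+s_t(\lambda_{n,t})$, where $s_t$ is a common random polynomial of degree at most $1$. The four answers lie on a polynomial $P_t$ of degree at most $2$, in which the coefficient of $x^2$ is $y_{1,t}$.

If the points $\lambda_{n,t}$ were fixed, the adversary could add $[0\;1\;0]$ to every $Q_{1,t}$ and expose every $y_{2,t}$. Instead we set
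$$\lambda_{n,t+1}=(\lambda_{n,t},Q_{n,t}),$$
read as one element of a larger field. Each server computes its points from the queries it receives.

Suppose the adversary reads link 1 and first alters instance $t_0$. This instance may leak one symbol. For $t>t_0$, Server 1 uses a point $\wt\lambda\ne\lambda_{1,t}$ and returns
$$P_t(\wt\lambda)+\big(\wt Q_{1,t}-f_t(\wt\lambda)\big)\bY_t.$$
The third coordinate of $f_t$ is a random line, of which the adversary knows a single point. It therefore almost certainly misses the third coordinate of $f_t(\wt\lambda)$, and $z_t$ masks the answer. The same holds in every instance if the adversary overwrites a link that it has not read.

So with high probability at most one linear combination leaks in all $l$ instances. We precode $l-1$ message symbols into $l$ symbols to make this combination harmless. Short hashes identify three genuine answers, and the rate tends to $1/4$.

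\subsection{General parameters}
Assume $M>\tau$ and put
$$r=M-T,\qquad b=\tau-T,\qquad d=J-b.$$
Then $d=\min\{J,T-E_0\}$. Of the $J$ forged queries, $d$ will be handled by dummy symbols and $b$ by precoding. For zero leakage we have $d=0$. If $d>0$, then $E_0=E$ and
\begin{equation}\label{eq:Ed}
E+d\le T.
\end{equation}
For a large number $l$ of instances, put
$$w=rl,\qquad h=bl+dJ,\qquad \sigma=Kr+d.$$
Take finite fields $\Fq\subseteq\KK_1\subset\dots\subset\KK_l\subset\KK$ with
$$|\KK_1|=q_1=q^{l^2},\quad [\KK_{t+1}:\KK_t]=\sigma+1,\quad [\KK:\KK_l]=Kw.$$
Each message consists of $w-h=(M-\tau)l-dJ$ symbols of $\KK$. Let $W_k$ be desired.

\subsubsection{Precoding}
Let $\beta_1,\dots,\beta_{Kw}$ be a basis of $\KK$ over $\KK_l$. Let $\bG$ be the $Kw\times h$ Moore matrix, whose $(i,j)$ entry is $\beta_i^{z^{j-1}}$ with $z=|\KK_l|$. A square Moore matrix is invertible if and only if the entries of its first column are linearly independent over $\KK_l$~\cite[Lemma~3.51]{ln}. If $\Gamma$ is a matrix over $\KK_l$, then $\Gamma\bG$ is the Moore matrix of $\Gamma[\beta_1;\dots;\beta_{Kw}]$. Hence $\Gamma\bG$ has full row rank whenever $\Gamma$ has full row rank and at most $h$ rows.

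Write $\bG=[\bG_1;\dots;\bG_K]$ with $w\times h$ blocks. Each block has rank $h$, so it extends to an invertible matrix $[\mathbf{F}_j\;\bG_j]$. Fix distinct $\alpha_1,\dots,\alpha_K\in\KK_l$. The servers share independent uniform $X,X'\in\KK^h$ and compute
$$Y_j=\mathbf{F}_jW_j+\bG_j(X+\alpha_jX')\in\KK^w.$$
Thus $Y_j$ determines $W_j$. Let $Y=[Y_1;\dots;Y_K]$.

\begin{lemma}\label{lem:pre}
For every matrix $\Gamma$ over $\KK_l$ with at most $h$ rows, $(Y_k,\Gamma Y)$ is independent of $W_{\bar k}$.
\end{lemma}
\begin{IEEEproof}
Write $\Gamma=[\Gamma_1\cdots\Gamma_K]$. As $Y_k$ is included, we may set $\Gamma_k=0$ and then delete dependent rows. The vectors $X_k=X+\alpha_kX'$ and $X'$ are independent and uniform, and
$$\Gamma Y=\sum_{j\ne k}\Gamma_j(\mathbf{F}_jW_j+\bG_jX_k)+\Gamma'\bG X',$$
where $\Gamma'$ has blocks $(\alpha_j-\alpha_k)\Gamma_j$. The matrix $\Gamma'$ is over $\KK_l$ and has full row rank, so $\Gamma'\bG$ has full row rank. Therefore $\Gamma Y$ is uniform and independent of $(W,X_k)$. Finally, $Y_k$ is a function of $(W_k,X_k)$, which is independent of $W_{\bar k}$.
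\end{IEEEproof}

\subsubsection{Queries and answers}
Split $Y_j$ into blocks $Y_{j,t}\in\KK^r$, $t\in[1:l]$. For each $t$, the servers share a fresh uniform dummy vector $Z_t\in\KK^d$ and a fresh uniform polynomial $s_t$ over $\KK$ of degree less than $T$. Put
$$\bY_t=[Y_{1,t};\dots;Y_{K,t};Z_t]\in\KK^\sigma.$$
Let $\mathbf{e}_1,\dots,\mathbf{e}_r$ be the unit row vectors that select $Y_{k,t}$ from $\bY_t$. The user draws independent uniform row vectors $U_{t,i}\in\KK_t^\sigma$ and forms
$$f_t(x)=\sum_{i=0}^{T-1}U_{t,i}x^i+\sum_{i=1}^{r}\mathbf{e}_ix^{T+i-1}.$$
Fix distinct $\lambda_{1,1},\dots,\lambda_{N,1}\in\KK_1$, and identify $\KK_{t+1}$ with $\KK_t^{\sigma+1}$ through a fixed basis. Define recursively
\begin{equation}\label{eq:chain}
Q_{n,t}=f_t(\lambda_{n,t}),\qquad \lambda_{n,t+1}=(\lambda_{n,t},Q_{n,t}).
\end{equation}
By induction, $\lambda_{n,t}$ is an injective function of $(n,Q_{n,1},\dots,Q_{n,t-1})$. In particular, the $N$ points of an instance are distinct. The query is
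$$Q_n^{[k]}=(Q_{n,1},\dots,Q_{n,l},\nu_n),$$
where $\nu_n\in\KK_1$ is an independent uniform nonce.

Server $n$ computes points $\wt\lambda_{n,t}$ from the query it receives, by $\wt\lambda_{n,1}=\lambda_{n,1}$ and $\wt\lambda_{n,t+1}=(\wt\lambda_{n,t},\wt Q_{n,t})$. It then computes
$$a_{n,t}=\wt Q_{n,t}\bY_t+s_t(\wt\lambda_{n,t})$$
and sends $\mu_n=(\wt Q_n,a_{n,1},\dots,a_{n,l})$, which includes an echo of its query.

Let $P_t(x)=f_t(x)\bY_t+s_t(x)$. This polynomial has degree less than $M$, and its coefficients of $x^T,\dots,x^{M-1}$ form $Y_{k,t}$. We have
\begin{equation}\label{eq:ans}
a_{n,t}=P_t(\wt\lambda_{n,t})+\Delta_{n,t}\bY_t,
\end{equation}
where $\Delta_{n,t}=\wt Q_{n,t}-f_t(\wt\lambda_{n,t})\in\KK_t^\sigma$. If query $n$ arrives intact, then $\Delta_{n,t}=0$ and $a_{n,t}=P_t(\lambda_{n,t})$.

To check user-privacy, condition on $f_1,\dots,f_{t-1}$. The points $\lambda_{n,t}$ are then fixed and distinct, so any $T$ of the vectors $Q_{n,t}$ are independent and uniform. By induction on $t$, any $T$ queries are jointly uniform for every $k$.

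\subsubsection{Decoding}
It suffices to find every $P_t$. If $M=N-2B$, the values $P_t(\lambda_{n,t})$ form a Reed--Solomon codeword with minimum distance $2B+1$, at points known to the user. At most $B$ of them are received wrongly, so $P_e=0$.

In the other cases the user identifies $M=N-B$ correct links and interpolates. Regard $\mu_n$ as a vector in $\KK_1^c$. The \emph{tag} of $\mu\in\KK_1^c$ under a uniform key $(p,p')\in\KK_1^2$ is
$$p'+\sum_{i=1}^{c}\mu(i)\,p^i.$$
Given one tag, $p$ is still uniform. A pair consisting of some $\wt\mu\ne\mu$ and a tag is valid only if $p$ is a root of a nonzero polynomial of degree at most $c$. So an adversary who sees nothing of the key except one tag forges a valid pair with probability at most $c/q_1$. All keys below are fresh parts of $S$.

\emph{Secret channel model.} Server $n$ sends a key and the tag of $\mu_n$ over its secret channel. The user accepts link $n$ if the tag is valid and the echo equals $Q_n^{[k]}$. All links outside $\cB$ are accepted. Except with probability $Nc/q_1$, every accepted link delivers the true $\mu_n$, and the echo then shows that its query was intact.

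\emph{Untouched server model ($E+B<N$).} For every ordered pair $m\ne n$ there is a key $\pi_{m,n}$. Server $m$ appends $\pi_{m,n}$ to its answer, and Server $n$ appends the tag of $\mu_n$ under $\pi_{m,n}$. The user looks for a set $\cH$ of $N-B$ links such that all their echoes are right and, for all distinct $m,n\in\cH$, the tag received on link $n$ is valid under the key received on link $m$. Any $N-B$ links outside $\cB$ qualify. Consider two events.
\begin{itemize}
\item For some $m\notin\cE$, the query or the answer on link $m$ is replaced, and yet the echo contains $\nu_m$. The echoed nonce was then chosen by the adversary, whose view is independent of $\nu_m$. The probability is at most $N/q_1$.
\item For some $m\notin\cE$ and $n\ne m$, link $n$ delivers a string other than $\mu_n$ with a tag valid under the true $\pi_{m,n}$. The adversary sees at most one tag under this key. The probability is at most $N^2c/q_1$.
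\end{itemize}
Suppose neither occurs, and let $\cH$ qualify. Since $|\cH|>E$, it contains some $m\notin\cE$. The echo on link $m$ is right, so nothing on this link was replaced and its keys are true. Hence every $n\in\cH$ delivers the true $\mu_n$, and the echo shows that its query was intact.

In all cases,
\begin{equation}\label{eq:pe}
P_e\le(N+N^2c)/q_1.
\end{equation}

\subsubsection{Database-privacy}
Fix a strategy and let $\Omega=(\gamma,\cQ)$, which determines all $\wt\lambda_{n,t}$ and $\Delta_{n,t}$. Call the last $d$ coordinates of a vector in $\KK_t^\sigma$ its \emph{dummy part}. In the span of $\Delta_{1,t},\dots,\Delta_{N,t}$ over $\KK_t$, consider the subspace of vectors with zero dummy part, and let $h_t$ be its dimension. Always $h_t\le J$.

\begin{lemma}\label{lem:rank}
$\Pr\big(\sum_t h_t>h\big)\le ld/q_1$.
\end{lemma}
\begin{IEEEproof}
If $d=0$, then $h=Jl$ and there is nothing to prove. Let $d>0$, and condition on $\gamma$ and $Q_\cE^{[k]}$. This fixes the set of replaced queries, their replacements and their points $\wt\lambda_{n,t}$. It also fixes $\lambda_{m,t}$ for $m\in\cE$.

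By (\ref{eq:chain}), prescribing $Q_\cE^{[k]}$ amounts to prescribing the nonces on $\cE$ and, separately for each $t$, the values of $f_t$ at $|\cE|$ fixed points. The values of $f_t$ at any $T$ fixed distinct points of $\KK_t$ are independent and uniform. By (\ref{eq:Ed}), its values at any $d$ further fixed points therefore remain independent and uniform after the conditioning.

Call instance $t$ \emph{critical} if, for some replaced query $n\in\cE$, it is the first instance with $\wt Q_{n,t}\ne Q_{n,t}$. There are at most $J$ critical instances. Let $t$ not be critical, and let query $n$ be replaced. There are two cases.
\begin{itemize}
\item We have $n\in\cE$ and $\wt Q_{n,i}=Q_{n,i}$ for all $i<t$. Then $\wt\lambda_{n,t}=\lambda_{n,t}$ and $\wt Q_{n,t}=Q_{n,t}$, so $\Delta_{n,t}=0$.
\item Otherwise, $\wt\lambda_{n,t}$ differs from every $\lambda_{m,t}$ with $m\in\cE$, because a point determines both the server and its earlier queries.
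\end{itemize}
Let $j_t\le J$ be the number of servers in the second case. Their points are distinct. So any fixed $\min\{j_t,d\}$ of their vectors $\Delta_{n,t}$ are independent and uniform. The dummy parts of these vectors are linearly independent, except with probability at most $d/q_1$. When they are, $h_t\le j_t-\min\{j_t,d\}\le b$.

Thus, except with probability $ld/q_1$, every noncritical instance has $h_t\le b$. Each critical instance has $h_t\le b+d$, so the sum is at most $bl+dJ=h$.
\end{IEEEproof}

Everything seen by the user or the adversary is a function of $\Omega$, the symbols $a_{n,t}$ and the keys. The keys are independent of all the other variables. Fix a value of $\Omega$ with $\sum_th_t\le h$. For each $t$, choose a basis of the span of the $\Delta_{n,t}$ in which $h_t$ vectors have zero dummy part and the others have linearly independent dummy parts. By (\ref{eq:ans}), the symbols $a_{n,t}$ are functions of
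\begin{enumerate}
\item[(i)] the $T$ lowest coefficients of each $P_t$;
\item[(ii)] the products of $\bY_t$ with the basis vectors that have nonzero dummy part;
\item[(iii)] $Y_k$ and at most $h$ linear combinations of the entries of $Y$, with coefficients in $\KK_l$.
\end{enumerate}
Because of the $s_t$, item (i) is uniform given $(W,Y,Z_{[1:l]})$. Because of the $Z_t$, item (ii) is uniform given $(W,Y)$. Item (iii) is independent of $W_{\bar k}$ by Lemma~\ref{lem:pre}. Nothing leaks for this value of $\Omega$. Since $\Omega$ is independent of $W$, Lemma~\ref{lem:rank} gives
\begin{equation}\label{eq:delta}
\delta\le KL\cdot ld/q_1.
\end{equation}
In particular, $\delta=0$ when $d=0$.

\subsubsection{Rate and common randomness}
Let $l\to\infty$. Both $c$ and $L$ are at most $(\sigma+1)^l$ times a polynomial in $l$, while $q_1=q^{l^2}$. So the bounds (\ref{eq:pe}) and (\ref{eq:delta}) tend to $0$.

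Measured in symbols of $\KK_1$, a query has length $(\sigma+1)^l$, and a server sends at most $3N$ symbols of keys and tags. One symbol of $\KK$ has length $Krl(\sigma+1)^{l-1}$. Each answer therefore has $l+o(1)$ symbols of $\KK$, and the secret channels carry $o(L)$. The common randomness consists of
$$(T+d)l+2h+o(1)=(\tau+J)l+O(1)$$
symbols of $\KK$. A message has $(M-\tau)l-dJ$ such symbols, so
$$\liminf R\ge\frac{M-\tau}{N},\qquad \rho\to\frac{\tau+J}{M-\tau}.$$

\section{Converse}\label{sec:con}
Fix an admissible sequence. Queries are independent of $(W,S)$. Hence an entropy of answers and messages, conditioned on the queries, depends only on the joint law of the queries that are being answered. We use this fact throughout.

\subsection{The rate}
The first lemma uses only the overwriting of answers. Its proof is the usual symmetrization argument (cf.~\cite{ws2,zhang}).

\begin{lemma}\label{lem:dec}
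If $|\cM|=M^+$, then $H(W_k|A^{[k]}_\cM,\cQ)=o(L)$.
\end{lemma}
\begin{IEEEproof}
Since $H(V)=o(L)$, we may add $V$ to the conditioning. If $M=N-B$, overwrite the answers outside $\cM$ by constants and apply Fano's inequality.

Otherwise, choose sets $\cH_1,\cH_2$ of size $N-B$ with intersection $\cM$. Let $(W',S')$ be a conditionally independent copy of $(W,S)$ given $(A^{[k]}_\cM,V,\cQ)$, and let $A'$ be its answers to the same queries. Let $y$ equal $A^{[k]}$ on $\cH_1$, $A'$ on $\cH_2$, and fixed constants elsewhere.

Suppose the error is zero. Every realization of $y$ arises from $A^{[k]}$, and also from $A'$, by writing constants on $B$ links. Both cases have the same $V$ and $\cQ$, so $W_k=W_k'$.

In the remaining case there are no secret channels and $E\ge N-B$. The conditional law of $(W',S')$ depends only on $(A_\cM^{[k]},Q_\cM^{[k]})$. An adversary who reads $\cH_2$ can thus sample $(W',S')$ and produce $y$ by overwriting $\cH_1^c$. By symmetry, if $(W',S')$ is the true state, an adversary who reads $\cH_1$ can produce $y$. Hence $\Pr(W_k\ne W_k')\le2P_e$.

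In both cases, conditional independence and Fano's inequality give $H(W_k|A^{[k]}_\cM,V,\cQ)\le H(W_k|W_k')=o(L)$.
\end{IEEEproof}

We now forge queries. Let the user want $W_k$, let $j\ne k$, and let $|\cG|\le E_0$. Draw $\wh Q^{[j]}$ from the law of $Q^{[j]}_{[1:N]}$, conditioned to agree with $Q^{[k]}$ on $\cG$, using fresh randomness. By (\ref{eq:up}) this is well defined, and $\wh Q^{[j]}$ has the same law as $Q^{[j]}_{[1:N]}$. Put $\wh A_n^{[j]}=A_n(\wh Q_n^{[j]})$, so that $\wh A_\cG^{[j]}=A_\cG^{[k]}$.

\begin{lemma}\label{lem:splice}
If $|\cJ|\le J$, then
$$I\big(W_{\bar k};A^{[k]}_{\cJ^c},\wh A^{[j]}_\cJ\,\big|\,\cQ,\wh Q^{[j]}\big)\le\delta.$$
\end{lemma}
\begin{IEEEproof}
For vanishing leakage we have $|\cG|\le E$. The adversary reads $\cG$, generates $\wh Q^{[j]}$ from $(\gamma,Q_\cG^{[k]})$, substitutes it on $\cJ$, and forwards all answers. Each value of $\gamma$ defines a strategy, and averaging (\ref{eq:dp}) over $\gamma$ gives the claim.

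For zero leakage, apply (\ref{eq:dp}) to the strategy that substitutes a constant $x_\cJ$. For every value of $\cQ$ and every $x_\cJ$, the answers are then independent of $W_{\bar k}$. Averaging over the joint law of $(\cQ,\wh Q^{[j]}_\cJ)$ gives $0$.
\end{IEEEproof}

It follows that for every $j$ and every set $\cI$ with $|\cI|\le\tau$,
\begin{equation}\label{eq:useless}
I(W_j;A_\cI^{[j]}|\cQ)\le\delta.
\end{equation}
Indeed, pick $k\ne j$. If $|\cI|\le T$, then (\ref{eq:up}) allows us to replace $A_\cI^{[j]}$ by $A_\cI^{[k]}$, and (\ref{eq:dp}) applies. Otherwise $\cI$ is a disjoint union $\cG\cup\cJ$ with $|\cG|\le E_0$ and $|\cJ|\le J$. Then Lemma~\ref{lem:splice} applies, since $\wh A^{[j]}_\cI=(A_\cG^{[k]},\wh A_\cJ^{[j]})$.

If $M\le\tau$, then (\ref{eq:useless}) contradicts Lemma~\ref{lem:dec}, so $C=0$. Let $M>\tau$ and drop the superscript $[k]$. For all $\cI\subset\cM$ with $|\cI|=\tau$ and $|\cM|=M$, the same two statements give
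\begin{align}
L-o(L)&\le I(W_k;A_{\cM\setminus\cI}|A_\cI,\cQ)\nonumber\\
&\le H(A_{\cM\setminus\cI}|A_\cI,\cQ)\le\sum_{n\in\cM\setminus\cI}H(A_n).\label{eq:main}
\end{align}
The average of the last sum over all $(\cI,\cM)$ is $\frac{M-\tau}{N}\sum_nH(A_n)$. Hence $\limsup R\le(M-\tau)/N$, which completes the proof of Theorem~\ref{thm:cap}.

\subsection{The common randomness}
Suppose $M>\tau$ and $R\to C$, and put $D=L/(M-\tau)$. We write $\simeq$ and $\gtrsim$ for relations that hold up to $o(L)$.

The chain (\ref{eq:main}) is now tight on average, hence for every $(\cI,\cM)$. Since $0<M-\tau<N$, this gives $H(A_n)\simeq D$ for all $n$. For $|\cI|=\tau$ and $n\notin\cI$, it also gives
$$H(A_n|A_\cI,\cQ)\simeq D,\qquad H(A_n|A_\cI,W_k,\cQ)\simeq0.$$
The first relation and the chain rule yield $H(A_\cI|\cQ)\simeq\tau D$, so that $H(A_\cM|\cQ)\simeq MD$. The second relation and Lemma~\ref{lem:dec} yield, for $A=A_{[1:N]}$ and every $|\cM|=M$,
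\begin{equation}\label{eq:rigid}
H(A|A_\cM,\cQ)\simeq0,\qquad H(A|\cQ)\simeq MD.
\end{equation}

Take $k=K$. Put $s_1=\tau-E_0$ and $s_2=M-E_0$, so that $J\le s_1<s_2$ and $\theta=(s_1-J)/(s_2-J)$. Fix disjoint sets $\cG$ and $\cR$ of sizes $E_0$ and $s_2$, and draw $\wh Q^{[j]}$ as above for each $j<K$. From now on, all quantities are conditioned on $\cQ$ and on these queries. Since $N-J\ge M$, Lemma~\ref{lem:splice} and (\ref{eq:rigid}) give
\begin{equation}\label{eq:all}
I(W_{\bar K};A,\wh A^{[j]}_\cJ)\simeq0\quad\text{for }|\cJ|=J.
\end{equation}
Let $g_j(s)$ be the average of $H(\wh A_\cI^{[j]}|A,W_{[1:j-1]})$ over the sets $\cI\subseteq\cR$ of size $s$. Then $g_j(0)=0$, and $g_j$ is concave by the submodularity of entropy.

Given $W_{\bar K}$, all answers are functions of $(W_K,S)$. So (\ref{eq:all}) implies $L+H(S)\gtrsim H(A,\wh A_\cJ^{[1]})$. Averaging over $\cJ\subseteq\cR$ and using (\ref{eq:rigid}), we obtain
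\begin{equation}\label{eq:HS}
H(S)\gtrsim\tau D+g_1(J).
\end{equation}

It remains to bound $g_1(J)$. We use a recursion over the messages, as in converses for PIR with eavesdroppers~\cite{wss2}. Put $u_j=g_j(s_2)-g_j(J)$. The pair $(A,\wh A_\cR^{[j]})$ contains $M$ answers of a retrieval of $W_j$. By Lemma~\ref{lem:dec} and (\ref{eq:all}),
\begin{equation}\label{eq:rec}
g_j(s_2)\simeq L+H(\wh A_\cR^{[j]}|A,W_{[1:j]}).
\end{equation}
By (\ref{eq:all}) again, the last term is $\gtrsim g_j(J)$. Hence $u_j\gtrsim L$ for all $j<K$.

If $\theta>0$, we can say more. In this case $E_0+s_1=\tau=T$. By (\ref{eq:up}), the law of $(\cQ,\wh Q_\cI^{[j]})$ does not depend on $j$ when $|\cI|\le s_1$. So for $j\le K-2$, the last term of (\ref{eq:rec}) is at least $g_{j+1}(s_1)$, and (\ref{eq:all}) gives $g_{j+1}(J)\simeq g_j(J)$. By concavity, $g_{j+1}(s_1)-g_{j+1}(J)\ge\theta u_{j+1}$. Therefore $u_j\gtrsim L+\theta u_{j+1}$.

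Whether or not $\theta=0$, we conclude that
$$u_1\gtrsim L\,\frac{1-\theta^{K-1}}{1-\theta}=(s_2-J)(1-\theta^{K-1})D.$$
Concavity and $g_1(0)=0$ now give
$$g_1(J)\ge\frac{J}{s_2-J}\,u_1\gtrsim J(1-\theta^{K-1})D.$$
Together with (\ref{eq:HS}), this completes the proof of Theorem~\ref{thm:rho}.

\section{Conclusion}
A jammer who can overwrite queries threatens database-privacy as well as decoding. With zero leakage, each forged query wastes one more answer. With vanishing leakage, the first $(T-E)^+$ forged queries waste none. We have not determined the least common randomness for finite $K$ when the leakage may vanish, $J\ge1$ and $E+J<T$. Our message length is exponential in the number of instances, and it would be useful to know whether much shorter messages suffice. The case of an adversary who may see some answers before it forges queries is also open.

\end{document}
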